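# REPEATED ABSORPTION, UNIT CLAUSES, AND THE LIMITS OF THE DICHOTOMY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of deciding whether one clause can be obtained from another by repeated absorption of unit clauses from a fixed finite set B. If B is ground, the problem is in P or NP-complete, by the dichotomy theorem of Bulatov and Zhuk. We show that this remains true if no clause of B repeats a variable, and also if B is function-free, even though the input clauses may contain arbitrary terms. Our main result is that the dichotomy fails when B has both repeated variables and function symbols: if P≠NP, then for some B the problem is neither in P nor NP-complete. We also give an explicit set of 99 unit clauses for which inputs of size N can be decided in time $N^{O(\log N)}$, but not in time $N^{o(\log N)}$ unless the Exponential Time Hypothesis fails. Finally, if P≠NP, it is undecidable whether a given B has a polynomial-time problem, even when only one of its clauses contains variables.

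**Keywords** Inverse resolution, absorption, unification, constraint satisfaction.

## 1. Introduction

Absorption is one of the operators with which Muggleton and Buntine (1988) invert a resolution step. Nienhuys-Cheng and Flach (1991) found that the original algorithm misses some solutions, and they replaced it by a complete one. For a clause C and a positive literal $C_1$, their algorithm can produce exactly the clauses $C_2$ with

$$C_2\theta_2 = C\vee{\sim}C_1\theta_1$$

for some substitutions $\theta_1$ and $\theta_2$. They point out that the algorithm lacks direction and is inefficient as a result.

A learner applies this operator many times, taking $C_1$ from a finite set B of background facts. The most elementary task in directing such a search is to recognize the clauses which it can reach. We call this problem ABS(B): given C and D, can D be obtained from C by repeated absorption of members of B? It includes the usual test of whether a non-recursive hypothesis covers an example. Three examples show how its cost depends on B.

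(*i*) Let B consist of the six atoms E(a,b), where a and b are different members of a set of three constants. Then ABS(B) amounts to 3-colouring, and with two constants it amounts to 2-colouring. Every ground B gives a constraint satisfaction problem over a finite domain. Such a problem is in P or NP-complete, as conjectured by Feder and Vardi (1998) and proved by Bulatov (2017) and Zhuk (2020).

(*ii*) Let B={P(x,x,y), P(x,y,x)}. No constant occurs in B, but C and D may bring their own. The atoms P(a,z,z') and P(b,z,z') force {z,z'}={a,b}. The atoms $P(a,z_1,u)$ and $P(u,z_2,z_3)$ say that some $z_i$ is a. Thus ABS(B) is NP-complete, because of terms which are absent from B.

(*iii*) Let B={P(x,x), P(x,f(x))}. The atoms $P(x_0,x_1),\ldots,P(x_{n-1},x_n)$ say that $x_n=f^k(x_0)$ for some k≤n. The number of relevant values grows with the input.

These examples lead to two questions:

- Is ABS(B) always in P or NP-complete when the unit clauses may contain variables?
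- Can we tell from B whether ABS(B) is in P?

If P≠NP, both answers are negative. For the first question it is not enough to describe a Turing machine by unit clauses. An input clause can contain any terms, so it can start a computation in the middle, inspect its data, and connect it to other computations. If a single conjunction of atoms defines an NP-hard relation on a finite set of terms, the whole problem is NP-complete. Our solution is to store unknown values in *function symbols*. First-order logic has no variables for these symbols, so a clause cannot take such a term apart without committing itself to the stored value.

In section 2 we translate ABS(B) into the problem of solving goals. In section 3 we prove the dichotomy for unit clauses without repeated variables, and for unit clauses without function symbols. In section 4 we construct sets B whose problem is equivalent to 3-colouring with a prescribed bound on tree-depth. This gives the intermediate problems. There we also prove undecidability and compare our results with earlier work.

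## 2. Repeated absorption and goals

Our language has infinitely many constants and infinitely many function symbols of every arity. As in (Nienhuys-Cheng & Flach, 1991), a clause is a sequence of literals and ~ denotes negation. Throughout, B is a finite set of positive unit clauses. It is fixed, and is not part of the input. Two problems are *equivalent* if each has a polynomial-time many-one reduction to the other.

Most general unifiers (mgu's) are computed in polynomial time, using graphs in which equal subterms are shared (Paterson & Wegman, 1978). All terms which arise inside our algorithms are kept in this form.

### 2.1 Goals

**Definition.** D is an *absorption* of C if $D\theta=C\vee{\sim}A$ for a substitution θ and an instance A of a member of B. The problem ABS(B) asks, for given C and D, whether there are clauses $C=D_0,D_1,\ldots,D_k=D$, with k≥1, such that each is an absorption of the previous one.

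**Definition.** An atom is *true* if it is an instance of a member of B. A *goal* is a finite list of atoms. A *solution* of a goal is a substitution which makes all its atoms true. The problem GOAL(B) asks whether a given goal has a solution.

A solvable goal has a ground solution. A goal with a predicate which does not occur in B is unsolvable, and our algorithms reject it at once.

**Theorem 1.** ABS(B) and GOAL(B) are equivalent, and both are in NP.

**Proof.** D can be reached from C in k steps iff

$$D\theta=C\vee{\sim}A_1\vee\ldots\vee{\sim}A_k$$

for some θ and true atoms $A_i$. In one direction we compose the substitutions of the k steps. In the other direction we append ${\sim}A_1,\ldots,{\sim}A_{k-1}$ using identity substitutions, and we use θ in the last step.

So D must have the form $D'\vee{\sim}L_1\vee\ldots\vee{\sim}L_k$, where D' has as many literals as C. Replace the variables of C by distinct new constants. This does not affect the answer, because these constants occur in neither D nor B. At most one substitution $\theta_0$ on the variables of D' satisfies $D'\theta_0=C$. The answer is yes iff $\theta_0$ exists and the goal $L_1\theta_0,\ldots,L_k\theta_0$ is solvable.

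Conversely, let H be a propositional atom. A non-empty goal $L_1,\ldots,L_k$ is solvable iff $H\vee{\sim}L_1\vee\ldots\vee{\sim}L_k$ can be reached from H.

For membership in NP, guess a member of B for each atom of the goal, rename the guessed clauses apart, and unify. ∎

From now on we work with goals.

### 2.2 Finite domains

Let Γ be a finite set with finitely many relations on it. The problem CSP(Γ) asks whether a given conjunction of these relations, applied to variables, is satisfiable. An operation *preserves* a relation if, applied coordinatewise to tuples of the relation, it yields a tuple of the relation. A *polymorphism* of Γ is an operation which preserves all relations of Γ. An operation h of arity k≥2 is *cyclic* if $h(x_1,\ldots,x_k)=h(x_2,\ldots,x_k,x_1)$ always holds. We use two known results.

*Dichotomy theorem* (Bulatov, 2017; Zhuk, 2020; for the cyclic form see Barto & Kozik, 2012). If Γ has a cyclic polymorphism, then CSP(Γ) is in P. Otherwise it is NP-complete.

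*Słupecki's theorem* (1939). Let W be a finite set with at least three elements. Let h be a surjective operation on W which depends on at least two of its arguments. Then every operation on W is a composition of h, unary operations and projections.

## 3. Two dichotomies

### 3.1 Unit clauses without repeated variables

**Theorem 2.** If no member of B contains a variable twice, then ABS(B) is in P or NP-complete.

**Proof.** Let ℓ be the greatest length of a position in B, and let ⊥ be a new constant. To *truncate* a term or atom, replace by ⊥ every maximal subterm which lies at a position longer than ℓ, or which begins with a constant or function symbol not in B. The set Δ of truncated ground terms is finite.

Let A be in B. Since A repeats no variable, a ground atom is an instance of A iff it agrees with A at all non-variable positions of A. Hence the truth of a ground atom Lθ does not change if we truncate L, or the values of θ.

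Up to renaming there are only finitely many truncated atoms. The ground ones can be evaluated directly. Each of the others defines a relation on Δ, namely the set of values of its variables which make it true. Let Γ consist of these relations. Truncation turns a goal into an instance of CSP(Γ), and every instance of CSP(Γ) can be read as a goal. Both translations preserve solvability, so the dichotomy theorem applies. ∎

### 3.2 Unit clauses without function symbols

In this subsection B is *function-free*: its arguments are variables and constants. Goals may still contain compound terms, as well as any number of constants. A choice of unit clauses can therefore force compound terms to be unified, and this can fail through a clash or through the occur check.

Let S be the set of constants in B. A ground term is *foreign* if it is not in S. Since B is function-free, we have:

(F) Let φ map ground terms to ground terms and fix every element of S. If $P(t_1,\ldots,t_r)$ is ground and true, then so is $P(\varphi(t_1),\ldots,\varphi(t_r))$.

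Take a unary function symbol f and new constants $d_1,d_2,\ldots$, and put $W_m=\{f(d_1),\ldots,f(d_m)\}$. The structure $\Gamma_m$ has domain $S\cup W_m$. Its relations are the set of true tuples of each predicate of B, the set $W_m$, and all one-element sets.

**Lemma 1.** For every m≥1, CSP($\Gamma_m$) reduces to GOAL(B).

**Proof.** First check that the constraints given by $W_m$ and by the one-element sets are consistent. Replace each variable which is constrained to one element by that element. Replace each remaining variable x which is constrained to $W_m$ by f(x). The other constraints now form a goal.

A solution of the instance gives a solution of the goal. For the converse, apply (F) with the map which fixes $S\cup W_m$ and sends all other terms to $f(d_1)$. ∎

**Definition.** A *marked goal* consists of a finite set of variables, some of which are marked, and a goal whose arguments are among these variables and the elements of S. Its solutions must be ground, and must give foreign values to the marked variables. A *pair* (u,z) consists of a marked variable z and any other variable u. A solution τ *separates* the pair if uτ≠zτ.

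**Lemma 2.** Suppose that every $\Gamma_m$ has a cyclic polymorphism. Let $\tau_1$ and $\tau_2$ be solutions of a marked goal. Then some solution separates all pairs which are separated by $\tau_1$ or by $\tau_2$.

**Proof.** We first prove this for pairs of two marked variables. Let $z_1,\ldots,z_n$ be the marked variables and let m=max(n,3). Let $Z\subseteq W_m^n$ be the set of tuples $(z_1\tau,\ldots,z_n\tau)$, where τ ranges over the solutions with values in $S\cup W_m$.

Let h be a cyclic polymorphism of $\Gamma_m$. It preserves $W_m$ and satisfies h(x,…,x)=x, so it preserves Z. On $W_m$ it is surjective, hence not constant, and being cyclic it depends on all its arguments. By (F), every unary operation on $W_m$ preserves Z too. By Słupecki's theorem, every operation on $W_m$ preserves Z.

Using (F), we can move the values of $\tau_1$ and $\tau_2$ into $S\cup W_m$ without changing which marked variables are equal. This gives two tuples p and q in Z. Since m≥n, there is a binary operation on $W_m$ which is injective on $\{(p_1,q_1),\ldots,(p_n,q_n)\}$. Applying it to p and q gives the tuple of a solution as required.

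Now consider arbitrary pairs. Choose M larger than both the number of variables and the number of pairs, and put $\Delta=S\cup W_M$. We form an auxiliary marked goal. It has a variable $v_{p,q}$ for all p,q in Δ, except that $v_{s,s}$ stands for the constant s when s is in S. The variable $v_{p,q}$ is marked if p and q are in $W_M$. The goal contains the atom $P(v_{p_1,q_1},\ldots,v_{p_r,q_r})$ whenever $P(p_1,\ldots,p_r)$ and $P(q_1,\ldots,q_r)$ are true.

The maps $v_{p,q}\mapsto p$ and $v_{p,q}\mapsto q$ are solutions of the auxiliary goal. By the first part, it has a solution $v_{p,q}\mapsto g(p,q)$ such that g is injective on $W_M\times W_M$. On this set the values of g are foreign, and for s in S we have g(s,s)=s.

Let α and β be independent, uniformly random injections into $W_M$ of the foreign values of $\tau_1$ and of $\tau_2$, respectively. Extend both by the identity on S. For each variable u of the given goal put

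$$u\tau=g(\alpha(u\tau_1),\beta(u\tau_2)).$$

By (F) and the definition of the auxiliary goal, τ is a solution.

Let (u,z) be separated by $\tau_1$ or $\tau_2$. If $u\tau_1$ and $u\tau_2$ are both foreign, then τ separates the pair by injectivity. If $u\tau_1$ is in S, fix β. Then uτ does not depend on α, while zτ is uniformly distributed over M different terms. So uτ=zτ has probability at most 1/M. The case that $u\tau_2$ is in S is symmetric. There are fewer than M pairs, so some choice of α and β works for all of them. ∎

**Algorithm.** *Solving goals over a function-free B.*
Input: a goal G.
Output: whether G is solvable, provided that every $\Gamma_m$ has a cyclic polymorphism.

1. Let $t_1,\ldots,t_n$ be the distinct arguments of atoms of G which are neither variables nor in S. Form G' by replacing each argument $t_i$ by a new marked variable $z_i$.
2. If G' has no solution, reject.
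3. If every pair of G' is separated by some solution, accept.
4. Take a pair $(u,z_i)$ which no solution separates. Unify $t_i$ with the argument of G for which u stands. If this fails, reject. Otherwise apply the mgu to G and return to step 1.

**Theorem 3.** If B is function-free, then ABS(B) is in P or NP-complete.

**Proof.** If some $\Gamma_m$ has no cyclic polymorphism, then GOAL(B) is NP-complete by Lemma 1 and the dichotomy theorem. Otherwise we use the algorithm.

A ground solution θ of G gives a solution of G' in which $z_i$ has the foreign value $t_i\theta$. Hence step 2 is correct, and step 4 preserves solvability.

Suppose that step 3 accepts. By repeated use of Lemma 2, a single solution τ separates all pairs. Let θ agree with τ on the unmarked variables of G', and give arbitrary ground values to the other variables of G. Let φ send each $z_i\tau$ to $t_i\theta$ and fix all other terms. Since τ separates all pairs, φ is well defined and fixes the values of the unmarked variables. It also fixes S. So φ turns G'τ into Gθ, and θ is a solution by (F).

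Each execution of step 4 lowers the number of distinct arguments, so there are at most linearly many rounds. By (F), step 2 is an instance of CSP($\Gamma_2$). Again by (F), a pair (u,z) can be separated iff some solution over $S\cup W_2$ gives z the value $f(d_1)$ and gives u a value in $S\cup\{f(d_2)\}$. This takes |S|+1 instances of CSP($\Gamma_2$), which is in P. ∎

## 4. Unit clauses without a dichotomy

### 4.1 Clocks and sealed colours

**Definition.** A *clock* K is a finite set of rules l→r between terms, satisfying the following conditions:

1) Every variable of r occurs in l.
2) No two left sides have a common instance, and the constant *stop* is not an instance of a left side.

A rule is applied to a whole term only, and it changes lθ into rθ. Thus every term has at most one successor. We write $T_K(d)$ for the number of steps from $start(f^d(0))$ to *stop*, and we put $T_K(d)=\infty$ if *stop* is never reached. With shared subterms, n steps can be simulated in time polynomial in n+d.

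Every deterministic Turing machine gives a clock. A configuration is a term q(u,v), where q is the state and u,v are the two halves of the tape, written with unary symbols and ending in 0. Each transition becomes finitely many rules. We add $start(k)\to q_0(0,k)$, and $q(u,v)\to stop$ for the halting state q. Then $T_K(d)$ is the running time on the unary input d, plus two.

**Definition.** A *colouring instance* consists of a rooted forest, a graph on its vertices in which every edge joins a vertex to a proper ancestor, and a partial colouring of the vertices with 1, 2, 3. It is *solvable* if the partial colouring extends to a proper 3-colouring of the graph. Roots have depth 1. The *depth of an edge* is the depth of its deeper end, and the *depth of the instance* is the greatest depth of an edge.

The problem COL(K) has as input a colouring instance and a number n in unary. The answer is yes iff the instance is solvable and $T_K(d)\le n$ for every d which is the depth of an edge.

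An instance of depth d can be decided in time $3^d$ times a polynomial. We delete the vertices deeper than d, try the colours of a root, and treat its subtrees independently. Each vertex is then visited at most once for each colouring of its ancestors.

We now construct a set $B_K$ of unit clauses. It uses unary symbols $c_1,c_2,c_3$, and six ternary symbols $s_{ij}$, where i and j are *different* colours. None of these occurs in K. A vertex of colour i is represented by $c_i(t)$, where t represents its parent, and t=0 for a root. An edge between x and y is represented by terms $s_{ij}(x,y,q)$. Here i and j are the colours of x and y, and q is the *state* of a computation with the following rules:

1. $walk(c(w),f(k))\to walk(w,k)$
2. $walk(y,0)\to count(x,0)$
3. $count(c(w),k)\to count(w,f(k))$
4. $count(0,k)\to run(start(k))$
5. $run(l)\to run(r)$, for each rule l→r of K.

The symbol c stands for any of $c_1,c_2,c_3$. The variables x and y in rule 2 refer to the first two arguments of $s_{ij}$, and they do not occur in K. The computation checks that y is an ancestor of x, measures the depth of x, and runs the clock on this depth.

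For all colours i and all j≠i, the set $B_K$ contains

$$Link(c_i(w),\,w),$$
$$Begin\big(c_i(w),\ s_{ij}(c_i(w),\,y,\,walk(c_i(w),f(k)))\big),$$
$$End\big(c_j(w),\ s_{ij}(x,\,c_j(w),\,run(stop))\big),$$
$$Step_\rho\big(s_{ij}(x,y,l),\ s_{ij}(x,y,r)\big).$$

There is a separate predicate $Step_\rho$ for each rule ρ = l→r in the list above. For rules 1 and 3 we take all three choices of c. So $B_K$ has 63+6|K| members.

**Theorem 4.** For every clock K, the problems ABS($B_K$) and COL(K) are equivalent.

By Theorem 1 we may work with GOAL($B_K$). We give the easier reduction here, and the other in section 4.2.

**Proof of the reduction from COL(K).** Check the condition on n by running the clock, and produce an unsolvable goal if it fails. Otherwise take a variable $x_v$ for each vertex v. Write down $Link(x_v,x_p)$ if v has parent p, and $Link(x_v,0)$ if v is a root.

Consider an edge from a vertex v of depth d to its ancestor w of depth d−k. Let $\rho_1,\ldots,\rho_m$ be the following sequence of rules: k times rule 1, rule 2, d times rule 3, rule 4, and the $T_K(d)$ rules which the clock uses on d. With new variables $z_0,\ldots,z_m$, add the atoms

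$$Begin(x_v,z_0),\ Step_{\rho_1}(z_0,z_1),\ \ldots,\ Step_{\rho_m}(z_{m-1},z_m),\ End(x_w,z_m).$$

Finally, if v has the prescribed colour i, replace $x_v$ everywhere by $c_i(x'_v)$, where $x'_v$ is new. The goal has polynomial size.

In a solution, the term for each vertex begins with some $c_i$, and this defines a colouring which extends the prescribed one. The values of $z_0,\ldots,z_m$ all begin with the same symbol $s_{ij}$. So v has colour i and w has colour j≠i.

Conversely, a proper colouring determines a term $t_v$ for each vertex v. For the edge above, give $z_0$ the value $s_{ij}(t_v,t_w,walk(t_v,f^k(0)))$, where i and j are the colours of v and w. Let $z_1,\ldots,z_m$ follow the computation. This is a solution. ∎

### 4.2 Arbitrary goals

An arbitrary goal G need not look like the one above. It may contain explicit terms, incomplete computations, and computations which branch or merge. We show that this does not make the problem harder.

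The first step separates the shape of a solution from its colours. Take two new symbols c and s, and write $c(i,t)$ for $c_i(t)$ and $s(ij,x,y,q)$ for $s_{ij}(x,y,q)$. We call i and ij *labels*. In this notation, the unit clauses for one predicate differ only in their labels. Replace the labels of c by a variable λ and the labels of s by a variable σ. This gives one *scheme* for each predicate. Notice that within one scheme, all subterms beginning with c are identical.

Let G° be G in the new notation, with every occurrence of a label replaced by a different new variable. The variables which stand for labels are called *tags*. Unify all atoms of G°, simultaneously, with fresh copies of their schemes. Let μ be the mgu, if it exists. The first arguments of c and s are always tags, and tags occur nowhere else. So tags are only unified with tags, and G°μ has the same property.

**Definition.** The distinct subterms of G°μ which begin with c are its *cells*, and those which begin with s are its *seals*. A *labelling* gives each cell a colour, and each seal a pair ij of different colours. It is *admissible* if the following conditions hold:

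1) Wherever G has a symbol $c_i$ or $s_{ij}$, the corresponding cell or seal has the label i or ij. We call such labels *prescribed*.
2) For each atom $Step_\rho(u,u')$ of G°μ, the seals u and u' have the same label.
3) For each atom Begin(t,u) of G°μ, the colour of t is the first component of the label of u. For each atom End(t,u), it is the second component.

**Lemma 3.** G is solvable iff μ exists and there is an admissible labelling.

**Proof.** Let θ be a ground solution. Each atom of Gθ is an instance of a unit clause. This gives a unifier ν of G° and the copies of the schemes, such that G°ν is Gθ in the new notation. Hence μ exists and ν=μν' for some ν'. Give each cell or seal t the label which is the first argument of tν'. This labelling is admissible.

Conversely, take an admissible labelling. For each subterm t of G°μ other than a tag, we define a term $t^*$ of the original language. A variable is unchanged. A cell c(λ,t) of colour i becomes $c_i(t^*)$. A seal s(σ,x,y,q) with label ij becomes $s_{ij}(x^*,y^*,q^*)$. For other terms, and for atoms, we keep the leading symbol and translate the arguments.

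Put $v\theta=(v\mu)^*$ for each variable v of G. By condition 1, every atom L of G satisfies $L\theta=(L^\circ\mu)^*$. Now L°μ is an instance of a scheme, and equal subterms have equal translations. So Lθ is obtained from that scheme by choosing labels for its cell and its seals, and substituting terms for its other variables. By conditions 2 and 3, these labels are those of a member of $B_K$. Hence Lθ is true. ∎

Join two seals if they occur as the two arguments of a Step atom in G°μ. We call the connected components of this graph *wires*. All seals s(σ,x,y,q) of one wire have the same x and the same y, which we call its *ends*. A wire is *begun* if one of its seals is the second argument of a Begin atom. The first argument of that atom is then the cell x. In the same way a wire is *finished* if one of its seals is the second argument of an End atom, whose first argument is then the cell y.

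**Lemma 4.** Suppose a wire with ends x and y is both begun and finished. Then $x=c(\lambda_1,c(\lambda_2,\ldots c(\lambda_d,0)\ldots))$ for some d, the cell y is a proper subterm of x, and G has at least $T_K(d)$ atoms.

**Proof.** Consider the directed graph whose vertices are the states q of the seals of the wire, with an arc for each Step atom of the wire. It is connected if directions are ignored.

Each arc is an application of one of the rules 1–5, where c(w) now reads c(λ,w). With x and y fixed, at most one rule matches a given state, and the result is determined by that state. So each vertex has at most one successor. The vertex run(stop) is present, and it has no successor.

Consider the set of vertices from which a directed path leads to run(stop). This set contains the tail of an arc iff it contains its head. By connectedness, it contains all vertices.

Since the wire is begun, one vertex has the form walk(x,f(k)). The path from this vertex to run(stop) must use rule 1 at least once, and then rule 2. Thus y is obtained from x by removing one or more leading symbols c. The path continues from count(x,0). It must use rule 3 some number d of times, and then rule 4, so x has the stated form. From $run(start(f^d(0)))$ it takes $T_K(d)$ further steps. No vertex is repeated, so these steps come from different atoms. ∎

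**Proof of the reduction to COL(K).** Compute μ, the cells, the seals and the wires. With shared subterms this takes polynomial time. If μ does not exist, the answer is no.

The vertices of the forest are the cells. The parent of c(λ,t) is t if t is a cell, and otherwise c(λ,t) is a root. For each wire which is both begun and finished, put an edge between its ends. Let n be the number of atoms of G. By Lemma 4, each edge joins a vertex to a proper ancestor, and its depth d satisfies $T_K(d)\le n$.

Give each cell its prescribed colour, if it has one. If a wire with ends x and y contains a seal with prescribed label ij, give x the colour i if the wire is begun, and give y the colour j if it is finished. If a wire has two different prescribed labels, or a cell receives two different colours, the answer is no.

An admissible labelling is constant on each wire, so it gives a proper colouring which extends this partial colouring. Conversely, take such a colouring. A wire with a prescribed label keeps that label. Any other wire which is both begun and finished receives the colours of its two ends, which are different. For each remaining wire at most one component of the label is determined, and we can complete it to a pair of different colours. This labelling is admissible. Lemma 3 now completes the proof of Theorem 4. ∎

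### 4.3 Intermediate problems

It remains to choose the clock. For the next theorem we use the delayed diagonalization of Ladner (1975).

**Theorem 5.** If P≠NP, there is a finite set B of unit clauses such that ABS(B) is in NP, is not in P, and is not NP-hard, even under polynomial-time Turing reductions.

**Proof.** For a non-decreasing function g, let $X_g$ be the set of solvable colouring instances I whose depth is at most g(|I|). If g is bounded, then $X_g$ is in P. If g(n)=n for all large n, then $X_g$ is NP-complete, since any graph becomes a colouring instance when we take a path as the forest.

Enumerate the machines, and the oracle machines, with explicit polynomial time bounds. Requirement 2i says that the i-th machine does not decide $X_g$. Requirement 2i+1 says that the i-th oracle machine, with oracle $X_g$, does not decide SAT. For each requirement, fix a search which goes through all inputs, decides SAT and $X_g$ by brute force, and stops when the machine makes an error. The search looks up the values of g in a table. In its first n steps it writes only strings of length at most n, so it needs only g(0),…,g(n).

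We define g together with a stage function r, starting with r(0)=g(0)=0. Run the search for requirement r(n) for n steps. Put r(n+1)=r(n)+1 if it stops, and r(n+1)=r(n) otherwise. Put

$$g(n+1)=\begin{cases}n+1&\text{if } r(n+1)\text{ is even,}\\ g(n)&\text{if } r(n+1)\text{ is odd.}\end{cases}$$

Then g is non-decreasing, g(n)≤n, and g(n) is computable in time polynomial in n.

Suppose r is eventually constant. If its final value is even, then $X_g$ is NP-complete. If its final value is odd, then $X_g$ is in P. In both cases P≠NP implies that the current machine makes an error. The search finds this error once n is large enough, which is a contradiction. Hence all requirements are met, and g is unbounded.

Let F(d) be the least n with g(n)≥d, so that F(d)≥d. Consider a Turing machine which, on input d, computes g(1), g(2), … until the value is at least d. Its clock K satisfies

$$F(d)\le T_K(d)\le p(F(d))$$

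for an increasing polynomial p.

We check that COL(K) is equivalent to $X_g$. The conditions on depth in both problems can be tested in polynomial time, so we only consider inputs which satisfy them. Let (I,n) be such an input of COL(K), where I has depth d. Then F(d)≤n, so d≤g(n). We add isolated roots to I until its length is at least n, and the result is in $X_g$ iff I is solvable. Conversely, if I has depth at most g(|I|), then the depth d of each edge satisfies F(d)≤|I|. So we can map I to (I,p(|I|)).

By Theorem 4, the set $B=B_K$ is as required. ∎

A stronger hypothesis gives a small example without diagonalization. The Exponential Time Hypothesis (ETH) says that, for some ε>0, 3-SAT with m variables cannot be decided in time $O(2^{\varepsilon m})$. It implies that 3-colourability of graphs with m vertices cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi & Zane, 2001).

Let $K_0$ be the clock with these six rules:

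$$\begin{array}{ll}
start(k)\to diag(k,0,0), & diag(0,u,v)\to push(u,push(v,stop)),\\
diag(f(k),f(u),v)\to diag(k,u,f(v)),\quad & push(f(u),w)\to push(u,push(u,w)),\\
diag(f(k),0,v)\to diag(k,f(v),0), & push(0,w)\to w.
\end{array}$$

**Theorem 6.** The set $B=B_{K_0}$ has 99 members, and ABS(B) can be decided in time $N^{O(\log N)}$ on inputs of size N. If ETH holds, then ABS(B) cannot be decided in time $N^{o(\log N)}$, and it is not NP-hard.

**Proof.** Read $f^i(0)$ as the number i. The last two arguments of *diag* run through (0,0), (1,0), (0,1), (2,0), (1,1), (0,2), and so on. After d such steps they form a pair (i,j) with $i+j=\Theta(\sqrt d)$. By induction on i, the term $push(f^i(0),w)$ reaches w in $2^{i+1}-1$ steps. Therefore

$$T_{K_0}(d)=d+2^{i+1}+2^{j+1}=2^{\Theta(\sqrt d)}.$$

So $T_{K_0}(d)\le n$ implies $d=O(\log^2 n)$. The upper bound follows from Theorem 4 and the algorithm for instances of depth d.

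Given a graph with m vertices, take a path as the forest and take $n=\max_{d\le m}T_{K_0}(d)$. Theorem 4 gives, in time $2^{O(\sqrt m)}$, an input of ABS(B) whose answer is yes iff the graph is 3-colourable. An algorithm with time $N^{o(\log N)}$ would thus decide 3-colourability in time $2^{o(m)}$. If ABS(B) were NP-hard, the upper bound would decide 3-colourability in time $m^{O(\log m)}$. Both conclusions contradict ETH. ∎

The reduction from COL(K) uses only the symbols of $B_K$ and one propositional atom. So Theorems 4–6 also hold if the input clauses are confined to this finite alphabet.

### 4.4 One non-ground unit clause

A single unit clause with variables already makes the boundary of tractability undecidable.

**Theorem 7.** From a deterministic Turing machine we can compute a finite set B of unit clauses, all but one of them ground, with the following property. ABS(B) is NP-complete if the machine halts on the empty input, and it is in P otherwise. Hence, if P≠NP, it is undecidable for such sets whether ABS(B) is in P.

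**Proof.** Take the clock of the machine and write b for *stop*. Add the rule a→start(0), where a is a new constant. The result is again a clock. Let $l_1\to r_1,\ldots,l_m\to r_m$ be its rules, renamed apart. We identify a and b with the numbers 0 and 1 modulo 2. The set B consists of

- the atom $R(l_1,r_1,\ldots,l_m,r_m)$;
- the atoms $R(e_1,e_1,\ldots,e_m,e_m)$ with all $e_i$ in {a,b};
- the atoms $Q(e_1,e_2,e_3)$ with all $e_i$ in {a,b} and $e_1+e_2+e_3=0$.

Suppose the machine halts, and let $a=t_0\to t_1\to\ldots\to t_n=b$ be the run of the clock. The terms $t_1,\ldots,t_{n-1}$ are different from a and b. For each step k, write an R-atom which has $x_{k-1},x_k$ in the two places of the rule used in that step, and new variables elsewhere. We determine the possible values of $(x_0,x_n)$ in solutions of this goal.

If the first atom is an instance of the non-ground clause, then $x_0=a$ and $x_1=t_1$. By induction each later atom must be an instance of that clause too, and $x_k=t_k$. Thus $x_n=b$. Otherwise $x_0=x_1$, and this value is a or b. Neither constant matches the left side of a rule used after the first step. So all later atoms are ground members of B, and $x_n=x_0$.

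All three cases occur, so the goal defines the relation {(a,a),(a,b),(b,b)}, which is implication. The atom Q(x,y,b) defines negation. With these and Q we can say that x+y+z=1 modulo 2, and that no two of x, y, z are both 1. This is the one-in-three relation, whose satisfiability problem is NP-complete (Schaefer, 1978).

Now suppose the machine does not halt. For a ground term t, put φ(t)=b if the clock leads from t to b in zero or more steps, and φ(t)=a otherwise. Then φ fixes a and b, and it has the same value on a term and on its successor. So φ, applied to the arguments of a true ground atom, gives a ground member of B.

Given a goal, look for an atom with an argument which is not a variable, a or b. This atom can only become true as an instance of the non-ground clause. Unify it with a fresh copy of that clause, and reject if this fails. Otherwise delete the atom and apply the mgu to the others. This preserves solvability, and we repeat it as long as possible.

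In the remaining goal every argument is a variable, a or b. By applying φ, we see that it is solvable iff it is solvable using only the ground members of B. This is a system of linear equations modulo 2, so the whole procedure takes polynomial time. ∎

### 4.5 Related work

GOAL(B) is a constraint satisfaction problem whose domain is the set of all ground terms. Intermediate problems over infinite domains are known. Bodirsky and Grohe (2008) showed that every decision problem is polynomial-time Turing equivalent to the constraint satisfaction problem of some infinite structure. They also applied Ladner's method to problems in which the class of permitted inputs is restricted. Recent non-dichotomy results for ω-categorical structures are in (Guzmán Pro & Rydval, 2026) and (Bodirsky, Bradley-Williams, Hrushovski & Spiess, 2026). In these works the structure, or the class of inputs, is designed for the purpose. In Theorem 5 the domain is the free term algebra, each relation is given by finitely many atoms, and every input is permitted, with all function symbols at its disposal. We know of no earlier non-dichotomy theorem for this class.

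Among positive results, the closest to Theorem 3 is the dichotomy of Bodirsky and Mottet (2018) for first-order reducts of unary structures. It covers a function-free B if the goals are function-free too and use a fixed finite set of constants. Problems over the ordered integers, which resemble our example (*iii*), are treated by Bodirsky, Martin and Mottet (2018). The exchange of forced equalities in our algorithm follows Nelson and Oppen (1979). The use of an injective binary operation in Lemma 2 has its counterpart in (Bodirsky & Kára, 2008).

Colouring with a bound on tree-depth which grows with the input was studied by Pilipczuk and Wrochna (2016). They prove it complete for machines with an auxiliary stack of bounded height. Theorem 4 shows that unit clauses can enforce such a bound by themselves. The observation in Lemma 4, that a deterministic computation may be followed in both directions without changing whether it halts, goes back to Post (1947). Our labellings treat all occurrences of one subterm as a block, an idea taken from the term partitions of Nienhuys-Cheng and Flach (1991).

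## 5. Conclusions

We have shown that recognizing the results of repeated absorption is in P or NP-complete when the background unit clauses have no repeated variables, and also when they have no function symbols. If P≠NP, this dichotomy fails when both features are allowed, and tractability is undecidable already with one non-ground unit clause. Our intermediate examples use many non-ground clauses, and function symbols with several arguments. We have not settled whether the dichotomy holds with only one non-ground unit clause, or with only unary function symbols.
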